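# Robust scoring rules with follow-up tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust scoring rule (Tsakas, 2018) elicits a subject's prior without leading him to acquire information, and for this reason it can punish a false report only mildly. We ask whether the experimenter can punish more by announcing tasks that will follow the report. We assume finitely many states, full-support priors, no cap on payments, and a risk-neutral subject whose attention cost is known, continuous and posterior-separable. For every number of follow-up rounds, we determine the supremum of the penalty for misreporting. Each round performs one step in the construction of a biconvex hull. Follow-ups are useless exactly when, for every bet, the priors at which the subject refuses it without paying attention form a convex set. This holds with two states, and with entropic costs. With three or more states it fails for every polynomial cost. With three states and a topologically generic cost, each additional round raises the penalty for some misreports by arbitrarily large factors. Finally, for Lipschitz costs, one follow-up permits robust elicitation even when some information is free, provided that attention is costly whenever only two states are possible.

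KEYWORDS: Belief elicitation, rational inattention, posterior-separability, dynamic mechanisms, biconvexity, Ma–Trudinger–Wang condition.

JEL CODES: C91, D82, D83.

## 1. Introduction

A subject who is paid for the accuracy of his forecast has a reason to think harder before he answers. The payment may therefore change the belief that it is meant to measure. Tsakas (2018, 2020) calls a scoring rule *robust* if the subject's unique best response is to acquire no information and report his prior. With two states, he proves that such a rule exists for every posterior-separable attention cost.

Robustness limits the incentives. The expected score must be less convex than the cost. Hence a subject who believes $\mu$ and reports $r$ loses less than the Bregman divergence of the cost between $\mu$ and $r$. This cap matters, because the purpose of paying the subject is to make misreporting costly.

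The key axiom in Tsakas's theory concerns attention that is paid in several steps, yet his mechanism has only one step. This suggests a question. *Is the cap inherent in robust elicitation, or does it come from asking only once?* We let the experimenter announce tasks that will follow the report. The subject may learn as much as he likes during these tasks, but he must strictly prefer not to learn before he reports.

One might expect that further rewards for being informed can only make matters worse. To see why this is wrong, take three equally likely states, and let the cost of attention be the expected squared distance between posterior and prior. Suppose that the report is followed by a bet on state 3, so large that the subject will find out whether this state holds. With probability $2/3$ he rules it out, and then anything that he learned earlier about state 1 versus state 2 is magnified by $3/2$. His total cost depends only on his final beliefs. So the early information ends up costing $(2/3)(3/2)^2=3/2$ times as much as it otherwise would, and the experimenter can raise the stakes on the report. If the subject believes $(1/2,1/6,1/3)$ and reports the uniform belief, a robust scoring rule costs him less than $1/18$. A robust mechanism with a follow-up can cost him almost $1/12$.

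We study this effect with finitely many states, full-support priors, unrestricted payments and a known, continuous, posterior-separable cost. Our main result gives the exact cap for every number of rounds (Theorem 1). Start from the pairs $(r,y)$ such that a subject who believes $r$ refuses the bet $y$ without paying attention. Each round convexifies this set, first in $r$ and then in $y$. The cap is the support function of the resulting set of bets.

We then characterize the costs for which scoring rules cannot be improved (Theorem 2). The condition is that every bet is refused on a convex set of priors, or equivalently that free information never hurts the subject. For smooth costs with a positive definite Hessian and infinite slope at the boundary, it turns out to be the Ma–Trudinger–Wang condition of optimal transport (Proposition 3). It holds with two states and with entropic costs, so the one-round format loses nothing in Tsakas's leading cases. With three or more states it fails for every polynomial cost. For the quadratic cost with an even number $n$ of states, the gain at the uniform report is of order $n$ (Proposition 2).

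Two further results show how far the effect goes. With three states and a generic cost, every additional round helps (Theorem 3). And a follow-up can deter the subject even from taking information that is free, which no scoring rule can do. For Lipschitz costs, it is enough that attention is costly on the edges of the simplex (Theorem 4).

Apart from Tsakas's work, the closest paper is Chambers and Lambert (2021). We borrow their use of randomly drawn menus of menus. In their model information arrives exogenously, so there is no learning to deter and no cap of the kind studied here. Biconvex hulls, and the idea that rounds of interaction correspond to alternating convexifications, come from Aumann and Hart (1986, 2003). The equivalence between the Ma–Trudinger–Wang condition and a maximum principle is due to Loeper (2009). Our contribution is to derive these objects from the elicitation problem and to use them to solve it.

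Section 2 sets up the model, and Section 3 gives the main result. Section 4 asks when one round is enough, Section 5 treats many rounds, and Section 6 allows free information. Section 7 discusses the assumptions. The proofs are in the Appendix.

## 2. Preliminaries

**Beliefs and bets.** The state space is $\Omega=\{1,\dots,n\}$, with $n\ge2$. Let $\Delta$ be the simplex of beliefs, with corners $e_1,\dots,e_n$, and let $\Delta^\circ$ be the set of full-support beliefs. A *bet* is a vector $y\in\mathbb R^n$ of state-contingent payments. The subject is risk-neutral, so we identify $y$ with the function $y(\mu):=\sum_\omega y_\omega\mu_\omega$. Every affine function on $\Delta$ is a bet.

A *tangent* of a convex function $F$ at $r$ is a bet $p$ with $p\le F$ and $p(r)=F(r)$. Tangents exist at every $r\in\Delta^\circ$.

**Costly attention.** An attention strategy at $\mu$ is a finitely supported distribution $\pi$ of posteriors with mean $\mu$. The set of these is $\Pi(\mu)$. The cost of $\pi$ is

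$$C(\pi)=\mathbb E_\pi(f)-f(\mu),$$

where $f:\Delta\to\mathbb R$ is continuous and known to the experimenter. Except in Section 6, $f$ is strictly convex. This is posterior-separability in the sense of Tsakas (2018), whose $K$ is our $-f$. Caplin et al. (2022) call it uniform posterior-separability. We call the cost polynomial, smooth or Lipschitz if $f$ is.

For continuous $g:\Delta\to\mathbb R$, let

$$\operatorname{vex}g(\mu):=\min_{\pi\in\Pi(\mu)}\mathbb E_\pi(g).$$

The minimum is attained, and $\operatorname{vex}g$ is the largest convex function below $g$ (see Kamenica and Gentzkow, 2011). It is also continuous. Lower semicontinuity follows from compactness, and finite convex functions on polytopes are upper semicontinuous (Gale et al., 1968).

**Follow-up tasks.** A *plan of length* $0$ is a bet. A *plan of length* $t+1$ is a finite lottery over finite nonempty menus of plans of length $t$. The subject sees which menu is drawn, pays attention if he wishes, and chooses from the menu. The state is revealed only after his last choice.

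Let $W_P(\mu)$ be the value of plan $P$ at belief $\mu$, net of future attention costs. For a bet, $W_y=y$. If $P$ draws menu $M_\theta$ with probability $w_\theta$, then

$$W_P(\mu)=\sum_\theta w_\theta\max_{\pi\in\Pi(\mu)}\Big\{\mathbb E_\pi\Big(\max_{Q\in M_\theta}W_Q\Big)-C(\pi)\Big\}.$$

We write $W_M$ when a menu $M$ is offered for sure. Call $F_P:=f-W_P$ the *effective cost* under $P$. It satisfies

$$F_P=\sum_\theta w_\theta\operatorname{vex}\Big(\min_{Q\in M_\theta}F_Q\Big).\tag{1}$$

Let $\mathcal F_t$ be the set of effective costs of plans of length $t$. By (1), its members are continuous and convex. Moreover, $\mathcal F_t$ is convex, is closed under adding bets, and is contained in $\mathcal F_{t+1}$. Since $F_P$ is convex, the subject would not gain from paying attention just before a lottery is drawn.

**Robustness.** A *mechanism with $t$ follow-ups* assigns a plan of length $t$ to each report $r\in\Delta^\circ$. Write $W_r$ and $F_r$ for the value and the effective cost of this plan. For $t=0$ the mechanism is a scoring rule.

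A subject with prior $\mu$ chooses some $\pi\in\Pi(\mu)$ and a report $\rho(\nu)\in\Delta^\circ$ for each posterior $\nu$. His payoff is

$$\mathbb E_\pi\big(W_{\rho(\nu)}(\nu)\big)-C(\pi)=f(\mu)-\mathbb E_\pi\big(F_{\rho(\nu)}(\nu)\big).\tag{2}$$

**Definition 1.** A mechanism is *robust* if, for every $\mu\in\Delta^\circ$, the unique maximizer of (2) is to pay no attention and report $\mu$. Its *penalty* for reporting $r$ at belief $\mu$ is

$$L(\mu,r):=W_\mu(\mu)-W_r(\mu)=F_r(\mu)-F_\mu(\mu).$$

The penalty already allows the misreporting subject to behave optimally in the follow-ups. *How large can it be?*

## 3. Main result

### 3.1. Refusals

Offer the subject a bet $y$ that he may refuse. Its *refusal region*

$$R(y):=\{r\in\Delta:W_{\{0,y\}}(r)=0\}$$

consists of the priors at which it is optimal to refuse without paying attention. Define

$$\Gamma_0:=\{(r,y)\in\Delta\times\mathbb R^n:\ y\le f-p\text{ for some tangent }p\text{ of }f\text{ at }r\}.$$

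If $(r,y)\in\Gamma_0$, then $p\le\operatorname{vex}\min\{f,f-y\}$, and so $r\in R(y)$. The converse holds for $r\in\Delta^\circ$, as one sees by letting $p$ be a tangent of $\operatorname{vex}\min\{f,f-y\}$ at $r$. Thus $\Gamma_0$ records the refusals, with the extra requirement of a tangent at boundary beliefs.

For $E\subseteq\Delta\times\mathbb R^n$, obtain $\operatorname{co}_rE$ by taking convex hulls in $r$ for each fixed $y$. Obtain $\operatorname{co}_yE$ by taking convex hulls in $y$ for each fixed $r$. Set

$$\Gamma_{t+1}:=\operatorname{co}_y\operatorname{co}_r\Gamma_t,\qquad D_t(\mu,r):=\sup\{y(\mu):(r,y)\in\Gamma_t\},\tag{3}$$

where $\mu,r\in\Delta^\circ$. A set is *biconvex* if neither operation changes it. The union of the sets $\Gamma_t$ is the smallest biconvex set containing $\Gamma_0$.

Note that $D_0(\mu,r)$ is the supremum of $f(\mu)-p(\mu)$ over the tangents $p$ of $f$ at $r$. If $f$ is differentiable at $r$, this is the Bregman divergence.

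The functions $D_t$ are finite. Indeed, let $m:=\max f-\min f$. Every $(r,y)\in\Gamma_0$ satisfies

$$\sum_\omega r_\omega\max\{y_\omega,0\}\le\sum_\omega r_\omega f(e_\omega)-f(r)\le m.$$

The pairs for which the first sum is at most $m$ form a biconvex set. Hence $D_t(\mu,r)\le m\max_\omega(\mu_\omega/r_\omega)$ for all $t$.

### 3.2. The largest penalty

**Theorem 1** (Main result). *Let $f$ be continuous and strictly convex, and let $t\ge0$.*

*(i) Every robust mechanism with $t$ follow-ups satisfies $L(\mu,r)\le D_t(\mu,r)$ for all $\mu,r\in\Delta^\circ$.*

*(ii) Fix $\eta\in(0,1)$ and, for each $r\in\Delta^\circ$, a nonempty compact convex set $N_r\subset\Delta^\circ$. Some robust mechanism with $t$ follow-ups satisfies*

$$L(\mu,r)\ge(1-\eta)\min_{\nu\in N_r}D_t(\nu,r)\quad\text{for all }r\in\Delta^\circ\text{ and all }\mu\in N_r.$$

*In particular, $D_t(\mu,r)$ is the supremum of $L(\mu,r)$ over all robust mechanisms with $t$ follow-ups.*

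SKETCH OF THE PROOF AND INTUITION. Say that a function $G$ is *centered at* $r$ if $G\ge0$ and $G(r)=0$. The first lemma shows that the problem can be solved one report at a time.

**Lemma 1.** *For every robust mechanism with $t$ follow-ups and every $r\in\Delta^\circ$, some $G_r\in\mathcal F_t$ centered at $r$ satisfies $L(\cdot,r)\le G_r$. Conversely, fix $\eta\in(0,1)$ and, for each $r\in\Delta^\circ$, any $G_r\in\mathcal F_t$ centered at $r$. Then some robust mechanism with $t$ follow-ups satisfies $L(\cdot,r)\ge(1-\eta)G_r$ for all $r$.*

The second lemma describes the centered effective costs through the bets below them.

**Lemma 2.** *A pair $(r,y)\in\Delta\times\mathbb R^n$ belongs to $\Gamma_t$ if and only if $y\le G$ for some $G\in\mathcal F_t$ centered at $r$. Consequently,*

$$D_t(\mu,r)=\sup\{G(\mu):G\in\mathcal F_t\text{ is centered at }r\}.\tag{4}$$

The two convexifications correspond to the experimenter's two instruments. Suppose that $y$ is refused at $r_1,\dots,r_k$, and that $r$ is an average of these beliefs. A suitable *menu* leads the subject from $r$ to one of the $r_i$, where he has no use for $y$. This convexifies in $r$. A *lottery* over plans averages their effective costs, and hence the bets below them. This convexifies in $y$. The converse part of Lemma 2 shows that nothing else can be achieved. $\square$

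### 3.3. Entropic and quadratic attention costs

Write $\mathrm{KL}(\mu\|r):=\sum_\omega\mu_\omega\log(\mu_\omega/r_\omega)$.

**Proposition 1.** *If $f(\mu)=\kappa\sum_\omega\mu_\omega\log\mu_\omega$ with $\kappa>0$, then $D_t(\mu,r)=\kappa\,\mathrm{KL}(\mu\|r)$ for every $t$.*

The logarithmic scoring rule, which pays $(1-\eta)\kappa\log r_\omega$, approaches this bound at all pairs $(\mu,r)$ at once as $\eta\to0$.

For other costs, a simple follow-up is useful. Fix a partition $\mathcal B$ of $\Omega$. In the *sorting task* with stake $s$, the subject names a cell of $\mathcal B$ and loses $s$ if the state lies outside it.

**Lemma 3.** *Let $f$ be continuous and convex. As $s\to\infty$, the effective cost of the sorting task converges pointwise to*

$$f_{\mathcal B}(\mu):=\sum_{B\in\mathcal B:\,\mu(B)>0}\mu(B)\,f\big(\mu(\cdot\mid B)\big).$$

*If $f$ is Lipschitz, it equals $f_{\mathcal B}$ for all large $s$.*

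For $f(\mu)=\|\mu\|_2^2$, $n=3$ and $\mathcal B=\{\{1,2\},\{3\}\}$, the function $f_{\mathcal B}$ equals $(\mu_1-\mu_2)^2/(2\mu_1+2\mu_2)$ plus a bet. Together with Lemma 1, this gives the numbers in the Introduction. With more states the gain is larger.

**Proposition 2.** *Let $f(\mu)=\|\mu\|_2^2$, let $n$ be even, and let $u$ be the uniform belief. Then $D_t(\mu,u)\le nD_0(\mu,u)$ for all $t$ and $\mu$. Moreover, some robust mechanism with one follow-up satisfies*

$$L(\mu,u)\ge\frac n8\,D_0(\mu,u)\quad\text{for all }\mu\in\Delta^\circ\text{ with }\max_\omega\mu_\omega\le\frac2n.$$

The follow-up splits the states into pairs at random and asks which pair contains the true state. For large $n$ it strengthens the incentives in all directions at once.

## 4. When is one round enough?

**Theorem 2.** *Let $f$ be continuous and strictly convex. The following are equivalent.*

*(a) For every robust mechanism, with any number of follow-ups, some robust scoring rule gives truthful subjects the same net payoffs and has weakly larger penalties.*

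*(b) $D_1=D_0$.*

*(c) The refusal region $R(y)$ is convex for every bet $y$.*

*(d) $W_M$ is convex for every finite menu $M$ of bets.*

When these conditions hold, we say that *one round is enough*. By (b), if any number of follow-ups helps, then a single one already does. Condition (c) involves only take-it-or-leave-it bets. Condition (d) says that a free signal, received before a decision problem, never lowers the subject's expected net payoff.

### 4.1. Smooth costs

Identify $\Delta$ with a full-dimensional simplex in $\mathbb R^{n-1}$. Call $f$ *regular* if it is $C^3$ on $\Delta^\circ$ with a positive definite Hessian, and has no tangent at any boundary point. For $z\in\mathbb R^{n-1}$, let

$$g_z(\mu):=z^{\top}\big(\nabla^2f(\mu)\big)^{-1}z.$$

This measures how cheaply a subject at $\mu$ can learn a little about the expectation $z\cdot\mu$.

**Proposition 3.** *Let $f$ be regular. One round is enough if and only if, for all $z$ and $c$, the function $g_z$ is convex on $\{\mu\in\Delta^\circ:z\cdot\mu=c\}$.*

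This is the weak form of the condition of Ma et al. (2005) for the transport cost $-f^*(p+q)$, where $f^*$ is the convex conjugate of $f$. Khan and Zhang (2020) study its geometry for such costs, with the opposite sign. Under this identification, (c) becomes Loeper's maximum principle, and the equivalence of (c) and (d) parallels his results on $c$-subdifferentials. So the analytic content of Proposition 3 is known (Loeper, 2009; Kim and McCann, 2010). For completeness we give a short proof along the lines of Villani (2009, Ch. 12).

### 4.2. Common specifications

**Proposition 4.** *Let $f$ be continuous and strictly convex.*

*(i) If $n=2$, one round is enough.*

*(ii) If $n\ge3$ and $f$ is differentiable at some corner of $\Delta$, one round is not enough. This covers every polynomial $f$.*

*(iii) Let $f(\mu)=\sum_\omega\mu_\omega^\alpha/(\alpha(\alpha-1))$. If $\alpha>1$, one round is not enough for any $n\ge3$. If $0<\alpha<1$, it is not enough for any sufficiently large $n$.*

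The costs in (iii) are generated by the Tsallis entropies, and Shannon entropy is their limit as $\alpha\to1$. Within this family, therefore, only Shannon entropy makes one round enough for every number of states.

## 5. Many rounds

If the first follow-up helps, one may hope that a few follow-ups exhaust the gains. Let $\mathcal K$ be the space of continuous strictly convex functions on $\Delta$, with the sup norm.

**Theorem 3.** *Let $n=3$. For every $f$ in a dense $G_\delta$ subset of $\mathcal K$,*

$$\sup_{\mu\ne r}\frac{D_{t+1}(\mu,r)}{D_t(\mu,r)}=\infty\quad\text{for every }t\ge0.$$

For these costs no finite number of rounds attains the largest penalties. The large ratios may occur at different pairs for different $t$. At a fixed pair, $D_t(\mu,r)$ is bounded in $t$, as we saw in Section 3.1.

SKETCH OF THE PROOF. Approximate $f$ by a piecewise affine function. A menu can create a crease in the effective cost along the segment between any two vertices. A lottery over two such menus creates a new vertex where the creases cross, and the next round can use this vertex. The process never stops, because the diagonals of a convex pentagon enclose a smaller convex pentagon. Across a new crease, $t+1$ follow-ups can impose a penalty of fixed size, while $t$ follow-ups can impose only a penalty of the order of the approximation error. $\square$

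## 6. Free information

Tsakas (2018) observes that a robust scoring rule cannot exist if some informative signal is free, since a strictly proper rule makes every such signal valuable. With follow-ups, this obstacle can disappear. We keep the definitions of Section 2 but drop strict convexity.

**Theorem 4.** *Let $f$ be convex and Lipschitz on $\Delta$, and strictly convex on each edge $[e_i,e_j]$. Then there is a robust mechanism with one follow-up.*

The report is paid according to a scoring rule. Afterwards a pair of states is drawn at random, and the subject faces the sorting task in which only these two states share a cell. Any early information changes the relative likelihood of some pair. If that pair is drawn, the task can take his belief to the corresponding edge, where he pays for the change.

**Example 1.** Let $n\ge3$ and $f(\mu)=(\sum_\omega x_\omega\mu_\omega)^2$, where the numbers $x_\omega$ are distinct. The cost of attention is the variance of the posterior mean of $x$, a posterior-mean separable cost in the sense of Mensch and Malik (2023). At every full-support prior, some informative signal leaves this mean unchanged and is free. Hence no scoring rule is robust. By Theorem 4, one follow-up makes the subject strictly prefer to decline all these signals and report his whole prior. ◁

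## 7. Discussion

**Other related literature.** Li and Libgober (2023) compare one-shot and dynamic elicitation when the aim is to encourage learning. Pęski and Stewart (2025) ask when belief elicitation leaves behavior in another task undistorted. The difference between two and three states appears elsewhere in rational inattention, for instance in Lipnowski et al. (2020) and Whitmeyer (2026). Whitmeyer also uses two crossing segments of posteriors, to show that more valuable information need not lead to a more informative signal.

**The margin of deterrence.** The gains are not bought by making early attention less unattractive. Fix $\lambda\in(0,1)$, and require that any attention $\pi$ before the report lowers the subject's payoff by at least $\lambda C(\pi)$. A scoring rule must then be weakly robust for the cost $(1-\lambda)C$. The proof of Lemma 1 caps its penalty at $(1-\lambda)D_0$. Putting weight $\lambda$ on the first term of (A.1), and a small weight on the second, meets the same requirement with penalties approaching $(1-\lambda)D_t$.

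**The role of posterior-separability.** Under posterior-separability, the cost of a given experiment depends on the belief at which it is run (see Denti et al., 2022). Follow-ups exploit this dependence. A reader who thinks that free information should never hurt can read Theorem 2 as identifying the posterior-separable costs that respect this principle. With three or more states, no strictly convex polynomial does.

**What is not covered.** Our mechanisms use the subject's cost function and may involve large stakes. We require robustness only at full-support priors. The upper bound in Theorem 1 also applies if robustness is required at all priors, but we do not claim that it remains sharp. Nor do we treat plans of unbounded length.

## A. Proofs of Section 3

### A.1. Intermediate results

**Proof of Lemma 1.** Take a robust mechanism and let $\bar F(\mu):=F_\mu(\mu)$ on $\Delta^\circ$. Misreporting without attention is unprofitable, so $F_r\ge\bar F$. Attention followed by truthful reporting is unprofitable, so $\bar F$ is convex by (2).

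Let $p$ be a tangent of $\bar F$ at $r$, and set $G_r:=F_r-p\in\mathcal F_t$. Then $G_r(r)=0$. Also $G_r\ge0$ on $\Delta^\circ$, and hence on $\Delta$ by continuity. Finally, $L(\mu,r)=F_r(\mu)-\bar F(\mu)\le G_r(\mu)$.

For the converse, let $p_r$ be a tangent of $f$ at $r$. As $\mathcal F_t$ is convex, some plan of length $t$ has effective cost

$$F_r=\frac\eta2\,f+\frac\eta2\,(f-p_r)+(1-\eta)G_r.\tag{A.1}$$

By strict convexity, $F_r\ge\frac\eta2f$, with equality exactly at $r$. So every strategy $(\pi,\rho)$ at $\mu$ satisfies

$$\mathbb E_\pi\big(F_{\rho(\nu)}(\nu)\big)\ge\frac\eta2\,\mathbb E_\pi(f)\ge\frac\eta2\,f(\mu)=F_\mu(\mu).$$

The first inequality is strict unless the reports are truthful. The second is strict unless $\pi$ is degenerate. Thus the mechanism is robust, and $L(\mu,r)=F_r(\mu)-\frac\eta2f(\mu)\ge(1-\eta)G_r(\mu)$. $\square$

The next lemma is a standard fact of convex analysis.

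**Lemma A1.** *Let $F_1,\dots,F_k$ be continuous and convex on $\Delta$, and let $w_1,\dots,w_k>0$. Every bet $y\le\sum_\theta w_\theta F_\theta$ can be written as $y=\sum_\theta w_\theta z_\theta$ with bets $z_\theta\le F_\theta$.*

PROOF. The set $A_\theta$ of bets below $F_\theta$ is closed, convex, bounded above in each coordinate, and closed under lowering coordinates. The convex set $A:=\sum_\theta w_\theta A_\theta$ is closed, because a convergent sequence of such sums has bounded summands. If $y\notin A$, a linear functional strictly separates $y$ from $A$. Its coefficients are nonnegative, so we may normalize it to a belief $\mu$. Then $y(\mu)>\sup_{z\in A}z(\mu)=\sum_\theta w_\theta F_\theta(\mu)$, a contradiction. $\square$

**Proof of Lemma 2.** For $t=0$ the claim is the definition of $\Gamma_0$. Assume it for $t$.

STEP 1: Let $(r,y)\in\Gamma_{t+1}$. Then $y$ is an average $\sum_\theta w_\theta y_\theta$, where for each $\theta$ the belief $r$ is an average of finitely many $r_{\theta j}$ with $(r_{\theta j},y_\theta)\in\Gamma_t$. Choose $G_{\theta j}\in\mathcal F_t$ centered at $r_{\theta j}$ with $y_\theta\le G_{\theta j}$, and let

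$$G_\theta:=\operatorname{vex}\min_jG_{\theta j}.$$

Since $\max\{0,y_\theta\}$ is convex, $G_\theta\ge\max\{0,y_\theta\}$. Since $G_\theta$ is convex and vanishes at each $r_{\theta j}$, it vanishes at $r$. Hence $\sum_\theta w_\theta G_\theta\in\mathcal F_{t+1}$ is centered at $r$ and lies above $y$.

STEP 2: Let $G\in\mathcal F_{t+1}$ be centered at $r$, with $y\le G$. Write $G=\sum_\theta w_\theta F_\theta$, where $w_\theta>0$ and $F_\theta=\operatorname{vex}\min_{Q\in M_\theta}F_Q$. Lemma A1, applied to the bets $0$ and $y$, gives bets $p_\theta,z_\theta\le F_\theta$ with

$$\sum_\theta w_\theta p_\theta=0,\qquad\sum_\theta w_\theta z_\theta=y.$$

Since $G(r)=0$, we have $F_\theta(r)=p_\theta(r)$ for every $\theta$. Put $y_\theta:=z_\theta-p_\theta$. For every $Q\in M_\theta$,

$$F_Q-p_\theta\ge F_\theta-p_\theta\ge\max\{0,y_\theta\}.$$

The minimum that defines $F_\theta(r)$ is attained. So $r=\sum_j\lambda_jr_j$, with positive weights summing to one and plans $Q_j\in M_\theta$ such that $\sum_j\lambda_j(F_{Q_j}-p_\theta)(r_j)=0$. Each term is nonnegative, so $F_{Q_j}-p_\theta$ is centered at $r_j$. By the induction hypothesis, $(r_j,y_\theta)\in\Gamma_t$. Hence $(r,y_\theta)\in\operatorname{co}_r\Gamma_t$. Since $y=\sum_\theta w_\theta y_\theta$, we obtain $(r,y)\in\Gamma_{t+1}$.

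Formula (4) follows because a continuous convex function is the supremum of the bets below it. $\square$

**Proof of Lemma 3.** Extend $f$ to $\mathbb R^n_+$ by $\hat f(x):=\|x\|_1f(x/\|x\|_1)$ and $\hat f(0):=0$. This extension is continuous and subadditive. Merging the posteriors at which the same cell is named, we find that the effective cost is

$$F^s(\mu)=\min\Big\{\sum_B\hat f(x^B)+s\,\xi\ :\ x^B\in\mathbb R^n_+,\ \sum_Bx^B=\mu\Big\},\qquad\xi:=\sum_B\sum_{\omega\notin B}x^B_\omega.$$

Let $\mu^B$ agree with $\mu$ on $B$ and vanish elsewhere. Taking $x^B=\mu^B$ gives $F^s\le f_{\mathcal B}$. Every feasible choice satisfies $\sum_B\|x^B-\mu^B\|_1=2\xi$, and a minimizer has $\xi\le(\max f-\min f)/s$. Convergence follows from the continuity of $\hat f$.

If $f$ is Lipschitz, its tangents at interior points are uniformly bounded. Their supremum $\hat f$ is then $\ell$-Lipschitz in $\|\cdot\|_1$ for some $\ell$. For $s\ge2\ell$, the choice $x^B=\mu^B$ is optimal. $\square$

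### A.2. Proof of Theorem 1: The largest penalty

Part (i) follows from Lemma 1 and (4).

For (ii), the set $Y_r:=\{y:(r,y)\in\Gamma_t\}$ is convex and contains $0$. The map $(y,\nu)\mapsto y(\nu)$ is bilinear, and $N_r$ is compact and convex. The minimax theorem (Sion, 1958) therefore gives

$$\sup_{y\in Y_r}\min_{\nu\in N_r}y(\nu)=\min_{\nu\in N_r}D_t(\nu,r)=:d_r<\infty.$$

Choose $y_r\in Y_r$ with $y_r\ge(1-\eta/2)d_r$ on $N_r$, taking $y_r=0$ if $d_r=0$. By Lemma 2, some $G_r\in\mathcal F_t$ centered at $r$ lies above $y_r$. Apply Lemma 1 with $\eta/2$, and note that $(1-\eta/2)^2\ge1-\eta$. $\square$

### A.3. Proofs of Propositions 1 and 2: Entropic and quadratic costs

We use the Gibbs variational formula

$$\log\sum_\omega r_\omega e^{y_\omega}=\max_\nu\{y(\nu)-\mathrm{KL}(\nu\|r)\},\tag{A.2}$$

where $\nu$ ranges over the beliefs whose support is contained in that of $r$.

**Proof of Proposition 1.** There are no tangents at the boundary. At $r\in\Delta^\circ$, the unique tangent $p$ satisfies $f-p=\kappa\,\mathrm{KL}(\cdot\|r)$. By (A.2),

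$$\Gamma_0=\Big\{(r,y):r\in\Delta^\circ,\ \sum_\omega r_\omega e^{y_\omega/\kappa}\le1\Big\}.$$

This is the familiar condition for an action to be ignored (Caplin et al., 2019). The sum is linear in $r$ and convex in $y$. So $\Gamma_0$ is biconvex, and $D_t=D_0=\kappa\,\mathrm{KL}$. $\square$

**Proof of Proposition 2.** Here $D_0(\mu,r)=\|\mu-r\|_2^2$. Let $(r,y)\in\Gamma_0$, and let the support of $\nu$ be contained in that of $r$. All tangents at $r$ agree at $\nu$, so

$$y(\nu)\le\|\nu-r\|_2^2\le\tfrac12\|\nu-r\|_1^2\le\mathrm{KL}(\nu\|r).$$

The second inequality holds because the coordinates of $\nu-r$ sum to zero, and the third is Pinsker's. By (A.2), $\Gamma_0$ lies in the biconvex set $\{(r,y):\sum_\omega r_\omega e^{y_\omega}\le1\}$. Hence so does every $\Gamma_t$. Using (A.2) again, and then $\log x\le x-1$,

$$D_t(\mu,u)\le\mathrm{KL}(\mu\|u)\le n\|\mu-u\|_2^2.$$

For a partition $\mathcal B$ into pairs,

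$$f_{\mathcal B}(\mu)=\frac12+\frac12\sum_{\{i,j\}\in\mathcal B}\frac{(\mu_i-\mu_j)^2}{\mu_i+\mu_j},$$

where $0/0:=0$. A uniformly drawn such partition contains a given pair with probability $1/(n-1)$. By Lemma 3, the function

$$G(\mu):=\frac1{2(n-1)}\sum_{i<j}\frac{(\mu_i-\mu_j)^2}{\mu_i+\mu_j}$$

belongs to $\mathcal F_1$, and it is centered at $u$. Since $\sum_{i<j}(\mu_i-\mu_j)^2=n\|\mu-u\|_2^2$, we have $G(\mu)\ge\frac{n^2}{8(n-1)}D_0(\mu,u)$ whenever $\max_\omega\mu_\omega\le2/n$. Apply Lemma 1 with $\eta=1/n$, with $G_u=G$, and with $G_r=\|\cdot-r\|_2^2$ for $r\ne u$. $\square$

## B. Proofs of Section 4

### B.1. Proof of Theorem 2: One round

(d) ⇒ (a). We first show by induction on length that every $W_P$ is convex. Consider a menu of plans with convex values, and let $\phi$ be the maximum of these values. The value of the menu is $f-\operatorname{vex}(f-\phi)$. This expression is $1$-Lipschitz in $\phi$ for the sup norm, and $\phi$ is a uniform limit of maxima of finitely many bets. So it is convex by (d). Lotteries preserve convexity.

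Given a robust mechanism, let $S_r$ be a tangent of $W_r$ at $r$. Under the scoring rule $r\mapsto S_r$, truthful reporting without attention pays the same as before, and every other strategy pays weakly less. This proves (a).

(a) ⇒ (b). By Theorem 1, $D_1\le D_0$. The reverse inequality always holds.

(b) ⇒ (d). Let $F:=f-W_M\in\mathcal F_1$, and fix an open segment $J\subset\Delta^\circ$. At all but countably many $r\in J$, the restriction of $f$ to $J$ is differentiable, so all tangents of $f$ at $r$ agree on $J$. For such an $r$, let $p$ and $q$ be tangents of $f$ and $F$ at $r$. By (4) and (b),

$$F(\mu)-q(\mu)\le D_1(\mu,r)=f(\mu)-p(\mu)\quad\text{for all }\mu\in J.$$

Thus $W_M\ge p-q$ on $J$, with equality at $r$. A continuous function on a segment that has supporting lines at a dense set of points is convex. Hence $W_M$ is convex on $\Delta^\circ$, and by continuity on $\Delta$.

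(d) ⇒ (c). The set $R(y)$ is the zero set of a nonnegative convex function.

(c) ⇒ (b). If $(r,y)\in\operatorname{co}_r\Gamma_0$, then $r\in R(y)$ by (c). For $r\in\Delta^\circ$ this gives $(r,y)\in\Gamma_0$. Applying $\operatorname{co}_y$ does not change the supremum in (3). $\square$

### B.2. Proof of Proposition 3: Smooth costs

Let $f^*(p):=\max_{\nu\in\Delta}\{p\cdot\nu-f(\nu)\}$. By regularity, the maximizer is always interior. So $\nabla f:\Delta^\circ\to\mathbb R^{n-1}$ is a $C^2$ diffeomorphism with inverse $\nabla f^*$. Define

$$\Lambda_z(r):=f^*(\nabla f(r)+z)-f^*(\nabla f(r)).$$

For the bet $y(\nu)=z\cdot\nu-c$, we have $(r,y)\in\Gamma_0$ if and only if $r\in\Delta^\circ$ and $\Lambda_z(r)\le c$. Thus (c) implies that every $\Lambda_z$ is quasiconvex, and this in turn implies (b). It remains to show that all $\Lambda_z$ are quasiconvex if and only if the condition on $g_z$ holds.

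NECESSITY. The case $z=0$ is trivial. Otherwise, fix $v$ with $z\cdot v=1$. Take $r_0,r_1\in\Delta^\circ$ with $z\cdot r_0=z\cdot r_1=c$, and let $\bar r$ be their midpoint. As $s\to0$, locally uniformly in $r$,

$$\Lambda_{sz}(r)=s\,z\cdot r+\tfrac12s^2g_z(r)+o(s^2).$$

At the two points $r_i-\frac s2g_z(r_i)v$, this equals $sc+o(s^2)$. At their midpoint it equals

$$sc+\tfrac12s^2\Big(g_z(\bar r)-\tfrac12g_z(r_0)-\tfrac12g_z(r_1)\Big)+o(s^2).$$

Quasiconvexity forces the bracket to be nonpositive. Since $g_z$ is continuous, it is convex on the slice.

SUFFICIENCY. Let $r_s=r_0+sv$, $s\in[0,1]$, be a nondegenerate segment in $\Delta^\circ$. Put

$$h(s):=\Lambda_z(r_s),\qquad\zeta_s:=\nabla^2f(r_s)v\ne0,\qquad x_s:=\nabla f^*(\nabla f(r_s)+z).$$

Then $h'(s)=\zeta_s\cdot(x_s-r_s)$. Differentiating the inverse Hessian gives $\nabla g_{\zeta_s}(r_s)=-\nabla^3f(r_s)[v,v,\cdot]=-\dot\zeta_s$. Hence $h''(s)=E_s(x_s)$, where

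$$E_s(x):=g_{\zeta_s}(x)-g_{\zeta_s}(r_s)-\nabla g_{\zeta_s}(r_s)\cdot(x-r_s).$$

By assumption, $E_s(x)\ge0$ whenever $x\in\Delta^\circ$ and $\zeta_s\cdot(x-r_s)=0$. The point $\tilde x_s:=x_s-h'(s)\zeta_s/\|\zeta_s\|_2^2$ satisfies this equation.

There is a $\delta>0$ such that, whenever $|h'(s)|\le\delta$, the segment $[x_s,\tilde x_s]$ lies in a fixed compact subset of $\Delta^\circ$. The gradients of the $E_s$ are uniformly bounded there. Therefore, for these $s$ and some constant $A$,

$$h''(s)\ge-A|h'(s)|.$$

Since $h''$ is bounded, the inequality holds on all of $[0,1]$ after enlarging $A$.

Suppose that $h$ has an interior maximum at $s^*$ with $h(s^*)>h(1)$. Then $h'(s_1)<0$ for some $s_1>s^*$. Let $s_0$ be the last zero of $h'$ in $[s^*,s_1]$. On $[s_0,s_1]$, the function $k:=-h'$ satisfies $k\ge0$, $k(s_0)=0$ and $k'\le Ak$. Gronwall's inequality gives $k(s_1)=0$, a contradiction. So $\Lambda_z$ is quasiconvex. $\square$

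### B.3. Proof of Proposition 4: Common specifications

(i) Identify $\Delta$ with $[0,1]$. Let $(r_1,y),(r_2,y)\in\Gamma_0$ and $r_1<r<r_2$. By symmetry, assume that $y$ is nondecreasing. Let $p$ be a tangent of $f$ at $r$, and let $p_2$ be a tangent at $r_2$ with $y\le f-p_2$.

On $[0,r_2]$ we have $y\le y(r_2)\le0\le f-p$. The affine function $p-p_2$ is nonnegative at $r$ and nonpositive at $r_2$. So on $[r_2,1]$ we have $y\le f-p_2\le f-p$. Thus $(r,y)\in\Gamma_0$, and $D_1=D_0$.

(ii) Say that $f(\mu)=p(\mu)+o(\|\mu-e_3\|)$ as $\mu\to e_3$, for some bet $p$. Let $\mathcal B$ consist of $\{1,2\}$ and singletons. If (d) holds, then $f-f_{\mathcal B}$ is convex by Lemma 3. For $x\in[e_1,e_2]$,

$$\frac1\varepsilon(f-f_{\mathcal B})\big((1-\varepsilon)e_3+\varepsilon x\big)\longrightarrow p(x)-f(x)\quad\text{as }\varepsilon\downarrow0.$$

So $p-f$ is convex on $[e_1,e_2]$, which contradicts the strict convexity of $f$.

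(iii) For $\alpha>1$, apply (ii). For $\alpha<1$, the function $f$ is regular. Put $\beta:=2-\alpha>1$, and choose $z$ so that $z\cdot\mu=\mu_1$. Then

$$g_z(\mu)=\max_{\sum_\omega v_\omega=0}\Big\{2v_1-\sum_\omega\mu_\omega^{-\beta}v_\omega^2\Big\}=\frac{\mu_1^\beta\sum_{\omega\ge2}\mu_\omega^\beta}{\sum_\omega\mu_\omega^\beta}.$$

Consider the segment on which $\mu_1=1/4$, $\mu_2=x\in(0,3/4)$, and the other states are equally likely. As $n\to\infty$, $g_z$ converges on this segment to $\gamma x^\beta/(\gamma+x^\beta)$, where $\gamma:=4^{-\beta}$. The second derivative of this limit has the sign of $(\beta-1)\gamma-(\beta+1)x^\beta$, which is negative at $x=1/4$. So some fixed midpoint inequality fails for all large $n$, and Proposition 3 applies. $\square$

## C. Proofs of Section 5

### C.1. Intermediate result

Let $n=3$. Recursion (1) makes sense with any continuous convex $h$ in place of $f$, and we then write $F_P[h]$ and $\mathcal F_t[h]$. By induction on the length of $P$,

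$$\|F_P[f]-F_P[h]\|_\infty\le\|f-h\|_\infty.\tag{C.1}$$

Call a function *polyhedral* if it is the maximum of finitely many bets. Its *vertices* and *edges* are the projections to $\Delta$ of the vertices and bounded edges of its epigraph. A point is a vertex exactly when the function is not affine on any segment with that midpoint. A *pentagon* always has five corners in strictly convex position.

**Lemma C1.** *Let $h$ be polyhedral, with five vertices in $\Delta^\circ$ that form a pentagon. For every $t$ there is a segment $[a,b]\subset\Delta^\circ$, with midpoint $x$, such that every member of $\mathcal F_t[h]$ is affine on $[a,b]$, while some $F\in\mathcal F_{t+1}[h]$ satisfies $F(a)+F(b)>2F(x)$.*

PROOF. STEP 1: We show by induction that the members of $\mathcal F_t[h]$ are polyhedral, and that the set $V_t$ of all their vertices is finite. This is clear for $t=0$.

Take $F_1,\dots,F_k\in\mathcal F_t[h]$. The epigraph of $\operatorname{vex}\min_jF_j$ is the convex hull of their epigraphs. So this function is polyhedral, with vertices in $V_t$. It is therefore affine on each region into which $\Delta$ is cut by the lines through pairs of points of $V_t$. The same holds for any average of such functions. Hence $V_{t+1}$ consists of corners of these finitely many regions.

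Let $X_t$ be the union of all edges of members of $\mathcal F_t[h]$. Each edge joins two points of $V_t$, so $X_t$ is a finite union of closed segments.

STEP 2: We use the classical descent on pentagons. Since $V_0\subseteq V_t$, there are pentagons with corners in $V_t\cap\Delta^\circ$. Take one of least area. The five crossings of its diagonals form a smaller pentagon, so some crossing $c$ is not in $V_t$. Let $d$ and $d'$ be the diagonals through $c$.

Suppose that both lie in $X_t$. The edges not collinear with $d$ meet it in finitely many points, so the collinear edges, being closed, cover $d$. Hence $c$ lies on an edge of some $F\in\mathcal F_t[h]$ that is collinear with $d$. As $c\notin V_t$, it lies in the relative interior of this edge. Thus $F$ is affine on a segment with midpoint $c$ only if that segment is collinear with $d$. The same argument gives a function $F'$ for $d'$. Then $(F+F')/2\in\mathcal F_t[h]$ is not affine on any segment with midpoint $c$. So $c\in V_t$, a contradiction.

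STEP 3: By Step 2, some segment $[v,w]$ with $v,w\in V_t\cap\Delta^\circ$ contains a point $x\notin X_t$. Take an open disc $U\subset\Delta^\circ$ around $x$ that misses $X_t$. Every member of $\mathcal F_t[h]$ is affine on $U$.

Vertices of polyhedra are exposed. So, after subtracting suitable bets, we find nonnegative $F_v,F_w\in\mathcal F_t[h]$ that vanish only at $v$ and only at $w$, respectively. The function $F:=\operatorname{vex}\min\{F_v,F_w\}\in\mathcal F_{t+1}[h]$ is nonnegative and vanishes exactly on $[v,w]$. Choose $a,b\in U$ with midpoint $x$, off the line through $v$ and $w$. $\square$

### C.2. Proof of Theorem 3: Many rounds

STEP 1: The continuous convex functions on $\Delta$ form a complete metric space. Such an $f$ belongs to $\mathcal K$ if and only if, for each integer $k\ge1$, the minimum of $f(a)+f(b)-2f(\frac{a+b}2)$ over $\|a-b\|_2\ge1/k$ is positive. Each of these conditions is open. So $\mathcal K$ is a $G_\delta$ subset, and hence a Baire space.

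It therefore suffices to show that, for all integers $t\ge0$ and $N\ge1$, the set of $f\in\mathcal K$ with $\sup_{\mu\ne r}D_{t+1}/D_t>N$ has a dense interior. The ratio is well defined, since $D_t\ge D_0>0$ for $\mu\ne r$.

STEP 2: Fix $f_0\in\mathcal K$. Let $E$ consist of the nodes of a fine triangulation of $\Delta$, together with the corners of a pentagon in $\Delta^\circ$. Define

$$h(\mu):=\min\{\mathbb E_\pi(f_0):\pi\in\Pi(\mu),\ \operatorname{supp}\pi\subseteq E\}.$$

Then $h$ is polyhedral, and $h\ge f_0$ with equality on $E$. By the strict convexity of $f_0$, every point of $E$ is a vertex of $h$. By uniform continuity, $h$ is as close to $f_0$ as we wish when the triangulation is fine.

STEP 3: Take $a,b,x$ and $F=F_P[h]$ from Lemma C1, and let $\sigma:=F(a)+F(b)-2F(x)>0$. Consider any $f\in\mathcal K$ with $\|f-h\|_\infty<\varepsilon$. These functions form an open subset of $\mathcal K$. It is nonempty, since we may add a small multiple of $\|\mu\|_2^2$ to $h$.

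If $G\in\mathcal F_t[f]$ is centered at $x$, then (C.1) gives

$$G(a)+G(b)=G(a)+G(b)-2G(x)\le4\varepsilon.$$

By (4), both $D_t(a,x)$ and $D_t(b,x)$ are at most $4\varepsilon$. On the other hand, subtracting a tangent at $x$ from $F_P[f]$ and using (4) and (C.1), we obtain

$$D_{t+1}(a,x)+D_{t+1}(b,x)\ge\sigma-4\varepsilon.$$

At one of the pairs $(a,x)$ and $(b,x)$, the ratio $D_{t+1}/D_t$ is therefore at least $(\sigma-4\varepsilon)/(8\varepsilon)$. This exceeds $N$ for small $\varepsilon$. $\square$

## D. Proof of Theorem 4: Free information

For $i<j$, let $\mathcal B_{ij}$ consist of $\{i,j\}$ and singletons. With $\hat f$ as in the proof of Lemma 3,

$$f_{\mathcal B_{ij}}(\mu)=\hat f(\mu_ie_i+\mu_je_j)+\sum_{k\ne i,j}\mu_kf(e_k).$$

By Lemma 3, the average $F$ of these convex functions belongs to $\mathcal F_1$.

We claim that $F$ is strictly convex. Distinct beliefs $\mu$ and $\nu$ are linearly independent, so $(\mu_i,\mu_j)$ and $(\nu_i,\nu_j)$ are linearly independent for some $i<j$. Since $f$ is strictly convex on $[e_i,e_j]$, the function $\hat f$ is strictly subadditive on these two vectors. Hence $f_{\mathcal B_{ij}}$ satisfies the midpoint inequality strictly at $\mu$ and $\nu$, and so does $F$.

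For $r\in\Delta^\circ$, let $p_r$ be a tangent of $F$ at $r$. After the report $r$, give the subject the bet $p_r/2$ in addition to the random sorting task. The effective cost is

$$F_r=F-\tfrac12p_r=\tfrac12F+\tfrac12(F-p_r)\ge\tfrac12F,$$

with equality exactly at $r$. So every strategy $(\pi,\rho)$ at $\mu\in\Delta^\circ$ satisfies

$$\mathbb E_\pi\big(F_{\rho(\nu)}(\nu)\big)\ge\tfrac12\mathbb E_\pi(F)\ge\tfrac12F(\mu)=F_\mu(\mu).$$

Equality holds throughout only if $\pi$ is degenerate and the report is $\mu$. By (2), the mechanism is robust. $\square$
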